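# Tight Limits of the Super-Optimal Bound for Thread Assignment with Two Resource Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign and allocate (AA) problem of Lai et al., threads with concave utility functions are placed on $m$ identical servers, and each server divides its resources among its threads. Algorithms for AA are measured against the *super-optimal* utility, obtained by pooling the servers. With one resource type, a $2(\sqrt2-1)>0.828$ fraction of it is always achievable. For two types, Lai et al. proposed the algorithm AAMR, which averaged at least 96% in experiments but had no guarantee. We show that with two divisible resource types, the worst-case achievable fraction converges as $m\to\infty$ to

$$\alpha=1-\max_{0\le z\le1}\frac{1-z^2}{\left(\sqrt{1-z}+\sqrt{1+z^2}\right)^2}\approx0.7379 .$$

We construct instances on which no assignment exceeds $\alpha+O(1/m^2)$ times the super-optimal utility. We also give a polynomial time algorithm which, given a super-optimal allocation, achieves the fraction $\alpha m/(m+3)$. Finally, we show that AAMR can be arbitrarily far from optimal, even with two servers and two resource types.

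## I. Introduction

This paper asks how much utility a multi-server system must lose because each thread runs on only one server. We work in the *assign and allocate (AA)* model of Lai, Fan, Zhang, Zhang, Liu and Zhou [1]. A scheduler chooses a server for every thread and splits each server's resources among the threads placed there. Each thread has a concave utility function, and the objective is the sum of the utilities.

The central tool of [1] is the *super-optimal utility* $\hat F$, the optimum when all threads draw on one common pool of resources. The algorithms of [1] start from an allocation attaining $\hat F$, and their guarantees and experiments are measured against it. For one resource type, they obtain at least $2(\sqrt2-1)\hat F$.

A virtual machine, however, needs both processing and memory. A server which has run out of one may be unable to use the other, and pooling hides this effect. For several resource types, [1] gives a greedy algorithm called AAMR and evaluates it on random instances with two types. This leaves open whether AAMR has a guarantee, and what fraction of $\hat F$ any algorithm could guarantee.

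Let $\rho_d(m)$ be the worst-case ratio of the optimal utility to $\hat F$, for $m$ identical servers, $d$ divisible resource types and concave utilities. Our results are as follows.

1. We construct instances showing $\rho_2(m)\le\alpha+O(1/m^2)$, where $\alpha\approx0.7379$ is the constant in the abstract. Five servers and eight threads already give $17/23<0.7392$. Thus the guarantee of [1] relative to $\hat F$ cannot be extended to two resource types, whatever the running time.

2. We show that this construction is asymptotically the worst possible. Given a super-optimal allocation, our polynomial time algorithm earns $\alpha\hat F$ on $m+3$ servers, and hence $\frac{m}{m+3}\alpha\hat F$ on $m$ servers. So $\lim_{m\to\infty}\rho_2(m)=\alpha$. These first two items form our main result.

3. We show that AAMR has no positive approximation ratio for $d=2$ and any $m\ge2$. We also observe that the single-resource algorithms of [1], as stated there, have ratio exactly $2(\sqrt2-1)$. The bounds in [1] left it between this value and $5/6$.

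4. For completeness, we use standard arguments to show that $\inf_m\rho_d(m)=(1+o(1))\ln\ln d/\ln d$ as $d\to\infty$.

The upper bounds on $\rho_d(m)$ are unconditional limits on guarantees relative to $\hat F$. They are not hardness results for approximating the true optimum.

Section II discusses earlier work and Section III defines the model. Section IV gives the examples, and Section V gives the matching algorithm. Section VI treats many resource types, and Section VII concludes.

## II. Related Works

The closest work is [1], from which we take the model, the benchmark and the idea of linearizing utilities at the super-optimal allocation. For one resource type, AA contains *early work maximization*. Palma Foster, Schewior and Soto [2] showed that the natural relaxation of that problem has gap exactly $2(\sqrt2-1)$, using about $\sqrt2\,m$ equal jobs. Together with [1], this gives $\lim_m\rho_1(m)=2(\sqrt2-1)$. Our construction combines the same granularity effect with a second one, in which some threads block access to a resource they do not use.

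AA is also related to multidimensional packing. Cohen, Kulik and Shachnai [3] gave a $(1-\frac{\ln2}{2}-\epsilon)$ approximation for two-dimensional vector multiple knapsack, improving the $1-1/e-\epsilon$ ratio that follows from Fleischer et al. [4]. There, an item is packed entirely or not at all, and the guarantee is relative to the true optimum. In AA a thread can run on a reduced allocation, and we compare with the pooled optimum. Vector scheduling minimizes the maximum load instead. The quantity $\log d/\log\log d$ of Section VI is familiar from that setting [5].

Our examples use the satiable Leontief utilities studied in fair division [6]. Our final rounding step moves to a vertex along an edge of a matching polytope, an idea known from budgeted matching [7]. We know of no earlier determination of the ratio to $\hat F$ for two resource types.

## III. Model

There are $m$ identical servers, $n$ threads and $d$ divisible resource types. We scale units so that each server has one unit of each type. Thread $i$ has a continuous, nondecreasing, concave utility function $f_i:[0,1]^d\to\mathbb R_{\ge0}$.

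An *assignment* gives each thread a server and a vector $c_i\in[0,1]^d$. The vectors on each server must sum to at most $\mathbf 1=(1,\dots,1)$. Let $F^*$ be the maximum of $\sum_if_i(c_i)$ over all assignments.

**Definition III.1** (following [1]). The *super-optimal utility* is

$$\hat F=\max\Big\{\sum_if_i(c_i)\ :\ c_i\in[0,1]^d,\ \sum_ic_i\le m\mathbf 1\Big\}.$$

A maximizer is a *super-optimal allocation*.

Clearly $F^*\le\hat F$. We define $\rho_d(m)$ as the infimum of $F^*/\hat F$ over instances with $\hat F>0$.

A *Leontief thread* with nonzero *demand* $v\in[0,1]^d$ and *weight* $w>0$ has utility

$$f(c)=w\cdot\min\Big(1,\ \min_{k:\,v_k>0}c_k/v_k\Big).$$

This function is concave and nondecreasing. We call $f(c)/w$ the thread's *level*. Reaching level $x\in[0,1]$ requires the resources $xv$.

## IV. Limits of the Super-Optimal Bound

### A. The constant $\alpha$

For $0<s<1$ and $1\le t<2$, define

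$$h(s,t)=\frac{t-s}{t\left(\frac{1-s}{s}+\frac1{2-t}\right)}=\frac{s(2-t)}{t}\cdot\frac{t-s}{2-t+s(t-1)}.\tag{1}$$

**Lemma IV.1.** *The maximum of $h$ is $1-\alpha$. It is attained in the interior of the domain, and $\alpha<3/4$.*

*Proof.* Put $t=1+z$ and $\kappa=(1+z^2)/(1-z)\ge1$. Partial fractions and the Cauchy–Schwarz inequality give

$$\frac1{h(s,t)}=\frac1s+\frac{\kappa}{t-s}\ge\frac{(1+\sqrt\kappa)^2}{t}.$$

Equality holds at $s=t/(1+\sqrt\kappa)\le t/2<1$. Hence

$$\max_sh(s,1+z)=\frac{1-z^2}{(\sqrt{1-z}+\sqrt{1+z^2})^2}.$$

The right side is continuous on $[0,1]$, equals $1/4$ at $z=0$, and vanishes at $z=1$. Since $h(3/5,6/5)=6/23>1/4$, its maximum is interior and exceeds $1/4$. ∎

Numerically, the maximum is near $s=0.56$, $t=1.19$.

### B. Worst-case instances

**Theorem IV.2.** *For integers $0<k<m\le N<2m$,*

$$\rho_2(m)\le1-h(1-k/m,\ N/m).$$

*Consequently $\rho_2(m)\le\alpha+O(1/m^2)$.*

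*Proof.* Let $s=1-k/m$ and $t=N/m$. Take the following Leontief threads:

- $k$ threads of type X, with demand $(1,0)$ and weight $w_X=t/s$;
- $N$ threads of type Y, with demand $(s/t,\,1/t)$ and weight $w_Y=1/(2-t)$.

Both weights are at least 1. The demands sum to $(m,m)$, so $\hat F$ is the total weight:

$$\hat F=mt\Big(\frac{1-s}s+\frac1{2-t}\Big).$$

Define the *loss* of a server as the weight of its threads minus their utility. We claim that a server with $q$ threads has loss at least $q-1$.

Suppose it has $i$ threads of type X with total level $x$, and $j$ threads of type Y with total level $y\le j$. The two capacity constraints are $x+ys/t\le1$ and $y\le t$.

If $i\ge1$, the first constraint gives $w_X(i-x)\ge w_X(i-1)+y\ge i-1+y$. Also $w_Y(j-y)\ge j-y$. So the loss is at least $i+j-1$.

If $i=0$ and $j\ge2$, the second constraint shows that the loss is at least

$$\frac{j-t}{2-t}=1+\frac{j-2}{2-t}\ge j-1.$$

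If $i=0$ and $j\le1$, the claim is trivial.

Summing over the servers, every assignment loses at least $k+N-m=m(t-s)=h(s,t)\hat F$. This proves the first statement.

For the second, choose $k$ and $N$ so that $s$ and $t$ are within $1/m$ of a maximizer of $h$. The maximizer is interior and $h$ is smooth, so $h(s,t)\ge1-\alpha-O(1/m^2)$. ∎

For example, take $m=5$, $k=2$ and $N=6$. There are two threads with demand $(1,0)$ and weight 2, and six with demand $(1/2,5/6)$ and weight $5/4$. Then $\hat F=23/2$ and $F^*\le17/2$.

### C. The greedy algorithms

AAMR repeatedly considers the unassigned threads whose super-optimal allocations still fit on some server, and places the most valuable one. When none fits, it gives the remaining threads truncated allocations from the leftover resources.

**Theorem IV.3.** *For every $m\ge2$ and $\epsilon>0$, there is an instance with two resource types on which AAMR obtains at most $\epsilon F^*$, however it breaks ties.*

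*Proof.* Take $m$ large Leontief threads of weight 2. One has demand $(1,\frac12)$, one has demand $(\frac12,1)$, and the others have demand $(1,1)$. Add $N$ small Leontief threads of weight 1 and demand $(\frac1{2N},\frac1{2N})$. The demands sum to $(m,m)$, so they form the unique super-optimal allocation.

In each of the first $m$ iterations some server is empty, so AAMR places a large thread. No two large threads fit together. After these iterations, every server has therefore run out of at least one resource. The small threads earn nothing, and AAMR obtains $2m$.

On the other hand, all the small threads fit on one server, so $F^*\ge N$. Take $N\ge2m/\epsilon$. ∎

The next example is a small modification of the instance in [2]. It exploits the fact that Algorithms 1 and 2 of [1] never give a thread more than its super-optimal allocation.

**Theorem IV.4.** *For one resource type, the worst-case ratio of Algorithms 1 and 2 of [1] to $F^*$, over all $m$, is exactly $2(\sqrt2-1)$.*

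*Proof.* The guarantee is proved in [1]. For tightness, let $m<n<2m$ and $p=m/n$. Give every thread the utility $f(x)=\min(x,\ p+(1-\epsilon)(x-p))$. Since $f(x)\le x$, with equality only for $x\le p$, the unique super-optimal allocation gives $p$ to every thread.

Both algorithms give $p$ to $m$ threads and $1-p$ to the rest, for a total utility of $m(2p+1/p-2)$. However, $F^*\ge mf(1)\ge(1-\epsilon)m$. Let $p\to1/\sqrt2$ and $\epsilon\to0$. ∎

## V. A Matching Algorithm for Two Resource Types

We first cut the super-optimal allocation into pieces, each of which involves two threads and uses the two resources equally. We then show that each piece can be served fractionally while losing at most a $1-\alpha$ fraction of its utility. The pieces are chosen so that these solutions combine into a fractional bipartite matching, which we round.

### A. Linearization

Fix a super-optimal allocation $v_1,\dots,v_n$, and let $w_i=f_i(v_i)$. Concavity and $f_i(0)\ge0$ give $f_i(xv_i)\ge xw_i$ for $x\in[0,1]$. So we may treat thread $i$ as an *item* which, at level $x\in[0,1]$, uses $xv_i$ and earns $xw_i$. Write $v_i=(a_i,b_i)$ and $p_i=\max(a_i,b_i)$.

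We modify the items in three steps.

1. While two items satisfy $v_i+v_j\le\mathbf1$, merge them by adding their demands and their weights.
2. At most one item now has $p_i<1/2$. If there is one, raise its $a_i$ to $1/2$.
3. If $\sum a_i>\sum b_i$, raise $b_i$ toward $a_i$ on items with $a_i>b_i$ until the sums agree. Act symmetrically if $\sum b_i>\sum a_i$.

A solution for the new items gives a solution for the threads with at least the same utility: run each thread on the server, and at the level, of the item containing it.

The new items have total weight $\hat F$ and satisfy

$$\tfrac12\le p_i\le1,\qquad v_i+v_j\not\le\mathbf1\ \ (i\ne j),\qquad M:=\sum a_i=\sum b_i\le m+\tfrac12.\tag{2}$$

Let $X$, $Y$ and $Z$ be the sets of items with $a_i>b_i$, $a_i<b_i$ and $a_i=b_i$, respectively. Let $e_i=|a_i-b_i|$. Then $\sum_Xe_i=\sum_Ye_j$.

### B. Decomposition into pieces

For $i\in X$ and $j\in Y$, define the positive *rates*

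$$r_{ij}=\frac{e_j}{a_ie_j+a_je_i},\qquad r_{ji}=\frac{e_i}{a_ie_j+a_je_i}.$$

They satisfy

$$r_{ij}v_i+r_{ji}v_j=\mathbf1.\tag{3}$$

From (2) and (3) we get

$$r_{ij}\le\frac1{p_i}\le2,\qquad r_{ji}\le\frac1{p_j}\le2,\qquad r_{ij}+r_{ji}\ge1,\qquad\min(r_{ij},r_{ji})<1.\tag{4}$$

The last inequality holds because otherwise $v_i+v_j\le\mathbf1$.

A *piece* of length $\lambda>0$ on items $i$ and $j$ contains the fraction $\lambda r_{ij}$ of $i$ and the fraction $\lambda r_{ji}$ of $j$. By (3), its total demand is $(\lambda,\lambda)$.

A piece is *skewed* if one of its rates is at least $3/2$. In that case the other item, whose rate is below 1, *hosts* the piece. An item is a *host* if it hosts some piece, and is *ordinary* otherwise. For a host $i$, let $\phi_i$ be the total fraction of $i$ in the pieces it hosts.

**Lemma V.1.** *In polynomial time, the items of $X\cup Y$ can be divided completely into at most $n$ pieces, so that $\phi_i=1$ for all but at most two hosts.*

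*Proof.* To *cut* a pair of items means to form the longest piece that their unused fractions allow. This exhausts at least one of them. We cut in three phases.

For $i\in X$ and $j\in Y$, the condition $r_{ji}\ge3/2$ is equivalent to

$$\frac{a_i}{e_i}\le\frac{2/3-a_j}{e_j}.\tag{5}$$

In phase 1, sort $X$ by increasing left side of (5), and sort $Y$ by decreasing right side. As long as the first unexhausted items of the two lists satisfy (5), cut them. When the phase ends, no unexhausted pair satisfies (5).

An item which is used but not exhausted in this phase stays at the front of its list, so it belongs to the last piece of the phase. There is thus at most one such item. Call it the *leftover* of the phase.

Phase 2 applies the same procedure to the unused fractions, with the two resources exchanged. It also has at most one leftover. Afterwards, both rates of every unexhausted pair are below $3/2$.

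Phase 3 cuts arbitrary pairs, and creates no skewed pieces. Since $r_{ij}e_i=r_{ji}e_j$, each piece removes equal amounts from $\sum_Xe_i$ and $\sum_Ye_j$. So $X$ and $Y$ are exhausted together.

A host in $X$ hosts exactly its phase 1 pieces. If it has any other piece, it is the leftover of phase 1. A host in $Y$ hosts exactly its phase 2 pieces. If it has a piece in phase 1 or phase 3, it is the leftover of phase 1 or phase 2, respectively. So only the two leftovers can be hosts with $\phi_i<1$. ∎

Summing the demands for either resource gives

$$\sum_{\text{pieces}}\lambda+\sum_{i\in Z}p_i=M.\tag{6}$$

### C. Algorithm description

Each host receives its own server, which we divide into two equal *slots*. The *nodes* are the slots and the ordinary items. Table I lists the *roles* which can cover nodes. The cost of a role is the fraction of a server it occupies.

**Table I. Roles**

| Role | Nodes covered | Cost | Levels provided |
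|---|---|---|---|
| idle$(j)$ | ordinary $j$ | $0$ | none |
| alone$(j)$ | ordinary $j$ | $1$ | $1$ to $j$ |
| half$(j)$ | ordinary $j$ | $1/2$ | $1/(2p_j)$ to $j$ |
| pair$(i,j)$ | ordinary $i,j$, one in $X$ and one in $Y$ | $1$ | any $(x,y)\in[0,1]^2$ with $xv_i+yv_j\le\mathbf1$ |
| empty$(i)$ | a slot of $i$ | $1/2$ | $1/2$ to $i$ |
| guest$(i,j)$ | a slot of $i$, and an ordinary $j$ in a piece hosted by $i$ | $1/2$ | $r_{ij}/2$ to $i$ and $r_{ji}/2$ to $j$ |

The *value* of a role is the weighted sum of the levels it provides. For a pair we use the best feasible levels.

A *plan* is a set of roles covering every node exactly once. A *fractional plan* gives the roles nonnegative amounts which sum to 1 at every node. Let $Q$ be the polytope of fractional plans. Total cost $K$ and total value $U$ are linear functions on $Q$.

A plan can be run on $\lceil K\rceil$ servers. Indeed, by (3), each role of cost $1/2$ uses at most $(\frac12,\frac12)$. The two slots of a host share a server, and the half roles are placed two to a server. The level of a host is the sum over its two slots. All levels are at most 1, by (2) and (4).

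**Algorithm 1**

*Input:* a super-optimal allocation $v_i$ and its utilities $w_i$, as rational numbers.

1. Modify the items as in Section V-A.
2. Find the pieces and hosts using Lemma V.1.
3. Find a vertex of $Q\cap\{K\le m+\frac52\}$ maximizing $U$.
4. If it is not a vertex of $Q$, move to the more valuable endpoint of the edge of $Q$ containing it.
5. Lay out the resulting plan on servers and keep the $m$ most valuable ones. Assign all remaining threads arbitrarily, with no resources.

*An example plan.* In the five-server instance of Section IV-B, every piece has rates $2/5$ and $6/5$, so there are no hosts. Use two pairs at levels $(\frac12,1)$, two type Y threads alone, and two type Y threads as halves. This plan has cost 5 and value $\frac92+\frac52+\frac32=\frac{17}2$, so it is an optimal assignment.

### D. Analyzing a single piece

Consider a piece on items $i$ and $j$, named so that $r=r_{ij}\le t=r_{ji}$. Put $s=1-r$, which is positive by (4). The next two lemmas give amounts of roles per unit length of the piece. They treat every item other than the piece's own host as ordinary. We correct for this in Lemma V.4.

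By (4), the role half$(j)$ provides level at least $t/2$. We also use

$$(r-\tfrac14)(1-r)\le r/4,\tag{7}$$

which is equivalent to $(r-\frac12)^2\ge0$.

**Lemma V.2.** *If $t\ge3/2$, there are amounts of roles with total cost at most 1 which cover the slots of $i$ in total amount exactly $2r$, and cover $j$ in amount at most $t$. They provide total levels at least $3r/4$ to $i$ and $3t/4$ to $j$.*

*Proof.* Let $g=2\max(r-\frac14,0)$. Use amount $g$ of guest$(i,j)$, amount $2r-g$ of empty$(i)$, and amount $\frac32-g$ of half$(j)$. These amounts are nonnegative, and their cost is $r+\frac34-\frac g2\le1$.

Item $j$ is covered in amount $\frac32\le t$, and receives at least $\frac32\cdot\frac t2$. Item $i$ receives $r-g(1-r)/2$, which is at least $3r/4$ by (7). ∎

**Lemma V.3.** *If $t<3/2$, there are amounts of alone, half and pair roles with total cost at most 1 which cover $i$ and $j$ in amounts at most $r$ and $t$. They provide total levels at least $\alpha r$ to $i$ and $\alpha t$ to $j$.*

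*Proof.* We use amount $P$ of pair$(i,j)$, $A$ of alone$(i)$, $B$ of alone$(j)$, and $2G$ of half$(j)$. These amounts must be nonnegative and satisfy

$$P+A+B+G\le1,\qquad P+A\le r,\qquad P+B+2G\le t.\tag{8}$$

Let $L_i$ and $L_j$ be the total levels provided. The vectors $(r,t)$ and $(1,0)$ both satisfy the resource constraint of a pair. So any convex combination of them which lies in $[0,1]^2$ is a valid choice of pair levels.

*Case 1: $t\le1$.* Use the pair levels

$$\frac rt(r,t)+\Big(1-\frac rt\Big)(1,0)=(1-rs/t,\ r).$$

Take $P=t-s$, $A=1-t$, $B=s$ and $G=0$. Here $P\ge0$ by (4), and (8) holds with equality. A direct calculation gives

$$L_i/r=L_j/t=1-Ps/t.$$

Since $P=t-s\le t-ts=tr$, this is at least $1-rs\ge3/4$.

In the remaining cases $1<t<3/2$. We use the pair levels

$$\frac1t(r,t)+\Big(1-\frac1t\Big)(1,0)=(1-s/t,\ 1).$$

Thus

$$L_i=A+P(1-s/t),\qquad L_j\ge P+B+Gt.$$

*Case 2: $s\ge2(t-1)/t$.* Write $h=h(s,t)$, and take

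$$P=\frac{hrt}s,\qquad G=\frac{ht}{2-t},\qquad A=r-P,\qquad B=s-G.$$

The case assumption is equivalent to $t-s\le2-t+s(t-1)$. So (1) gives $h\le s(2-t)/t$. Hence $G\le s$ and $P\le r(2-t)\le r$, and all four amounts are nonnegative.

By (1) we also have $P+G=t-s$, so (8) holds with equality. Finally,

$$L_i=r-Ps/t=(1-h)r,\qquad L_j\ge t-G(2-t)=(1-h)t,$$

and $1-h\ge\alpha$ by Lemma IV.1.

*Case 3: $s\le1/4$ and $t\ge5/4$.* Take $P=\frac34$, $G=\frac14$ and $A=B=0$. Then (8) holds, and

$$L_i=\tfrac34(1-s/t)\ge\tfrac34r,\qquad L_j\ge\tfrac{3+t}4\ge\tfrac34t.$$

*Case 4: none of the above.* Then $s<2(t-1)/t<2/3$, and either $t<5/4$ or $s>1/4$. Take

$$P=(\tfrac34-s)t,\qquad A=r-P,\qquad B=0,\qquad G=s.$$

Clearly $P>0$. If $t<5/4$, then $P\le1-st\le r$. If $s>1/4$, then $P\le\frac98-\frac32s\le r$. So $A\ge0$.

The first two constraints of (8) hold with equality. The third is equivalent to $s(2-t)\le t/4$. It holds because

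$$s(2-t)\le\frac{2(t-1)(2-t)}t=\frac t4-\frac{(3t-4)^2}{4t}.$$

Finally, $L_j\ge P+st=3t/4$, and $L_i=r-(r-\frac14)(1-r)\ge3r/4$ by (7).

Since $\alpha<3/4$, the lemma holds in every case. ∎

Only the bound in Case 2 can fall below $3/4$, and its loss is the same function $h$ as in Theorem IV.2. This is why the upper and lower bounds meet.

### E. Combining and rounding

**Lemma V.4.** *There is a fractional plan with $K\le m+5/2$ and $U\ge\alpha\hat F$.*

*Proof.* For each piece, take the amounts from Lemma V.2 or V.3, multiplied by the length of the piece.

For each $i\in Z$, take amount $2p_i-1$ of alone$(i)$ and amount $2-2p_i$ of half$(i)$. This covers $i$ exactly once at cost $p_i$. It provides level $2p_i+1/p_i-2\ge2(\sqrt2-1)>\alpha$.

By (6), the total cost so far is at most $M$. The fractions of each item of $X\cup Y$ in its pieces sum to 1. So each ordinary item is covered in amount at most 1, and receives level at least $\alpha$. Each host $i$ has its slots covered in total amount $2\phi_i$, and receives at least $\alpha\phi_i$ from them.

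A host $k$ may also have been treated as ordinary in a piece it does not host. We remove these occurrences as follows.

- Delete alone$(k)$ and half$(k)$.
- Replace pair$(k,j)$ by alone$(j)$ if $j$ is ordinary, and delete it otherwise.
- Replace guest$(i,k)$ by empty$(i)$.

These changes do not raise the cost or alter the coverage of any node. They do not lower the level of an ordinary item, or the level a host receives from its slots.

Next, add amount $2(1-\phi_i)$ of empty$(i)$ for every host $i$. This costs $1-\phi_i$ and brings the level of $i$ to at least $\alpha\phi_i+1-\phi_i\ge\alpha$. Divide the slot roles of each host equally between its two slots. Complete the coverage of the ordinary items with idle roles.

The result is a fractional plan in which every item has level at least $\alpha$. Using the best levels for each pair can only increase its value, so $U\ge\alpha\hat F$. By Lemma V.1 and (2), its cost is at most $M+2\le m+5/2$. ∎

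**Lemma V.5.** *The vertices of $Q$ are the plans. The costs of two adjacent vertices differ by at most 1.*

*Proof.* Put each slot in the same class, $X$ or $Y$, as its host. Every role covering two nodes then joins $X$ to $Y$. The constraint matrix of $Q$ is therefore the incidence matrix of a bipartite graph together with unit columns. It is totally unimodular, which proves the first statement.

Let $n_0$ be the number of ordinary items. For each role, consider twice its cost minus the number of ordinary items it covers. This quantity is $1$ for alone and empty, $-1$ for idle, and $0$ for the other roles. So every plan satisfies

$$2K=n_0+\#\text{alone}+\#\text{empty}-\#\text{idle}.\tag{9}$$

Take two adjacent vertices, and consider the roles used by exactly one of them. Each node is covered by zero or two of these roles. They therefore form alternating paths and cycles, and roles covering a single node occur only at the ends of paths.

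Exchanging the roles in any one component turns each plan into another plan. If there were several components, the midpoint of the two vertices would also be the midpoint of two other plans, contradicting adjacency. So there is one component, and the plans differ in at most two single-node roles. By (9), their costs differ by at most 1. ∎

**Theorem V.6.** *For two divisible resource types and concave utilities, Algorithm 1 turns a super-optimal allocation into an assignment with utility at least $\frac m{m+3}\alpha\hat F$, in polynomial time.*

*Proof.* By Lemma V.4, the point found in step 3 has value at least $\alpha\hat F$. If it is a vertex of $Q$, it is a plan of cost at most $m+5/2$.

Otherwise, it is the point where the hyperplane $K=m+5/2$ crosses an edge of $Q$. The cheaper endpoint has cost below $m+5/2$. Costs of plans are multiples of $1/2$, so this cost is at most $m+2$. By Lemma V.5, both endpoints have cost at most $m+3$. By linearity, one of them has value at least $\alpha\hat F$.

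In either case, step 4 yields a plan of value at least $\alpha\hat F$ on at most $m+3$ servers. The best $m$ servers keep at least an $m/(m+3)$ fraction of this value.

The linear program has $O(n^2)$ variables. Each pair value is the optimum of a linear program in two variables. So every step takes polynomial time. ∎

For small $m$, a simpler method gives a better bound.

**Lemma V.7.** *For every $m$, $\rho_2(m)\ge1/2$.*

*Proof.* Use the items before the modifications of Section V-A, so that $\sum p_i\le2m$. Items with zero demand earn their full weight anywhere, and we set them aside. Sort the others by decreasing $w_i/p_i$. Divide the list into consecutive groups, closing a group as soon as the sum of its $p_i$ reaches 1.

Let group $q$ have total size $\sigma_q<2$ and total weight $\theta_q\sigma_q$. The $\theta_q$ are nonincreasing. On its own server, at level $\min(1,1/\sigma_q)$, group $q$ earns $\theta_q\min(\sigma_q,1)$. This is at least half its weight, which suffices if there are at most $m$ groups.

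Otherwise, the first $m$ groups earn $\sum_{q\le m}\theta_q$. Since $\sigma_q\le2$ and $\sum_q\sigma_q\le2m$, the total weight $\sum_q\theta_q\sigma_q$ is at most twice this. ∎

Combining Theorem IV.2, Theorem V.6 and Lemma V.7 gives our main result.

**Theorem V.8.** *For identical servers, two divisible resource types and concave utilities,*

$$\max\Big(\frac12,\ \frac{\alpha m}{m+3}\Big)\le\rho_2(m)\le\alpha+O(1/m^2).$$

*In particular, $\lim_{m\to\infty}\rho_2(m)=\alpha$.*

## VI. Extension to Many Resource Types

No constant fraction of $\hat F$ is achievable for all $d$. Both halves of the following proof are standard in vector load balancing, and we include them to complete the picture.

**Theorem VI.1.** *As $d\to\infty$, $\inf_m\rho_d(m)=(1+o(1))\ln\ln d/\ln d$.*

*Proof.* For the upper bound, let $m$ be the largest integer with $(em\lceil\ln m\rceil)^m\le d$. Then $m=(1+o(1))\ln d/\ln\ln d$. Take $n=m^2\lceil\ln m\rceil$ Leontief threads of weight 1.

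For every set of $m$ threads, create a resource of which each member demands one unit and the other threads demand none. This uses $\binom nm\le(en/m)^m\le d$ resources, and $\hat F=n$.

Any set of at most $m$ threads on one server has total level at most 1. By averaging, a server with $q$ threads earns at most $\max(1,q/m)$. Hence $F^*\le m+n/m=(1+o(1))\hat F/m$.

For the lower bound, fix $\epsilon>0$ and let $\tau=(1+\epsilon)\ln d/\ln\ln d$. Assign the threads to servers independently and uniformly at random, and measure loads using their super-optimal allocations.

Fix a thread and a resource. The load which the other threads put on its server is a sum of independent $[0,1]$ variables, with total mean at most 1. By the Chernoff bound, it exceeds $\tau$ with probability at most $(e/\tau)^\tau=o(1/d)$. So with probability $1-o(1)$, all loads on the thread's server are at most $\tau+1$.

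Run every thread on such a server at level $1/(\tau+1)$. By concavity, the expected utility is at least $(1-o(1))\hat F/(\tau+1)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## VII. Conclusion

We determined how much of the super-optimal utility can be guaranteed with two divisible resource types and many identical servers. The fraction is $\alpha\approx0.7379$, compared with about $0.828$ for one resource type. Instances with only two kinds of threads approach this limit, and an algorithm based on bipartite matching approaches it from the other side. AAMR, in contrast, has no worst-case guarantee.

We have not determined $\rho_2(m)$ for fixed $m\ge2$. In particular, we do not know whether the three extra servers can be avoided, so that $\rho_2(m)\ge\alpha$ for every $m$. The limiting constant for three resource types is also open.
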